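# One Action Sequence of Memory: The Space Complexity of Open-Loop Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed for open-loop planning in a discounted Markov Decision Process with $K$ actions and a budget of $n$ simulator calls. The lazy implementation of KL-OLOP by Leurent and Maillard stores a tree of $O(Kn)$ nodes. We show that the same regret rate can be reached with $O(\log n)$ bits, and we determine the leading constant. If the near-optimal branching factor $\kappa$ and the discount $\gamma$ satisfy $\kappa\gamma^2\ge1$, then $(\log K/\log\kappa+o(1))\log_2 n$ bits are necessary and sufficient. This is the size of a single action sequence as long as the effective horizon. When $K\gamma^2\ge1$, it follows that the minimax simple regret with $n$ calls and $S$ memory states is $\min(n,S)^{-\log(1/\gamma)/\log K+o(1)}$.

## 1 Introduction

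In *online planning*, an agent must choose its next action in a Markov Decision Process (MDP) that it knows only through a simulator. In the *open-loop* version of the problem, it plays sequences of actions from its current state and observes noisy rewards in $[0,1]$. After at most $n$ calls it recommends a first action. Its loss, the *simple regret*, is the discounted value given up by this choice.

Optimistic planners concentrate their calls on promising sequences. The principle was analysed for deterministic systems by Hren and Munos [6], and for stochastic ones by Bubeck and Munos [4] with OLOP. The regret of OLOP is governed by the branching factor $\kappa$ of the near-optimal sequences. Leurent and Maillard [10] obtained the same rate for KL-OLOP, which uses tighter confidence bounds. They also addressed memory, replacing the complete look-ahead tree by an explored subtree of $O(Kn)$ nodes. Later planners such as PlaT$\gamma$POOS [1] and MDP-GapE [7] also keep statistics on the explored tree.

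Small memory is known to suffice in neighbouring problems, including noiseless heuristic search [8] and finite-armed bandits [11]. The closest result we know is due to Zhu and Huang [16]: optimal regret in Lipschitz bandits takes $\Theta(\log T)$ bits over $T$ rounds (see also [13]). Treating action sequences as Lipschitz arms is polynomially suboptimal for planning, because it forgoes the sharing of samples between sequences with a common prefix [4]. Organising this sharing is the purpose of the stored tree. Our memory model is the finite-state model of Hellman and Cover [5], surveyed in [3].

**Contributions.** We determine how far the memory of KL-OLOP can be reduced.

- We give a planner that attains the rate of KL-OLOP with $O(\log n)$ bits, without knowing $\kappa$. When $K\gamma^2\ge1$, its whole memory is asymptotically that of one action sequence.
- We prove that no planner can reach the same worst-case accuracy with asymptotically less memory, whatever its budget.
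- We prove a memory–sample trade-off for $\kappa<K$. It shows that a whole sequence is still needed when near-optimal sequences are rare.

Section 2 presents the planner and Section 3 states the results. Sections 4 to 6 contain the proofs.

**Notations.** Let $A$ be the set of $K\ge2$ actions and let $\gamma\in(0,1)$. For a word $a\in A^*$, $|a|$ is its length and $a_{1:t}$ its prefix of length $t$. Rollouts are independent, and $\mu(a)$ is the mean of the last reward when $a$ is played from the initial state. Put
$$V(a)=\sup_{b\in aA^\infty}\sum_{t\ge1}\gamma^t\mu(b_{1:t}),\qquad V=V(\emptyset).$$
The simple regret of the recommended action $a(n)\in A$ is $r_n=V-V(a(n))$.

For $C\ge1$ and $\kappa\in[1,K]$, let $\mathcal E(C,\kappa)$ be the class of environments in which
$$\mathcal I_h=\Big\{a\in A^h: V-V(a)\le \tfrac{2\gamma^{h+1}}{1-\gamma}\Big\}\quad\text{satisfies}\quad|\mathcal I_h|\le C\kappa^h\ \text{ for all }h .$$
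This is the condition used in the analysis of [4, 10]. The class $\mathcal E(1,K)$ contains all environments. We set
$$d=\frac{\log K}{\log(1/\gamma)},\qquad \sigma=\frac{\log\kappa}{\log K},\qquad D=\max(d,2),\qquad p=\max(\sigma d,2).$$
The rate of OLOP and KL-OLOP is $\tilde O(n^{-1/p})$. Implicit constants depend only on $K$ and $\gamma$.

## 2 Open-Loop Planning with Finite Memory

### 2.1 General structure

A *planner with $S$ states*, or $\log_2S$ bits, is a randomised automaton with at most $S$ states of two kinds.

- A *terminal* state carries a recommendation.
- A *working* state $s$ carries an action and may be marked as a *restart* state. The simulator is reset if $s$ is a restart state, and the action is then played. On receiving the reward $Y$, the planner draws its next state from a kernel $P(\cdot\mid s,Y)$.

The initial state is a possibly random restart state. If no terminal state is reached within $n$ calls, the recommendation is uniform on $A$.

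The automaton may depend arbitrarily on $n$, $K$ and $\gamma$. Like KL-OLOP, it observes only rewards. Everything it retains between two calls, including any clock, counts as memory. We write $R(n,S;\mathcal E)$ for the infimum over such planners of $\sup_{\mathcal E}\mathbb E\,r_n$.

### 2.2 What a depth-first search has to remember

A direct depth-first search to accuracy $\varepsilon$ stores its path and a partial sum at each depth, which takes order $\log^2(1/\varepsilon)$ bits. Even one extra stored value of full precision, or a second path, would change the leading constant. We avoid these costs in two ways.

First, the search keeps only the *low-order digits* of values. These suffice to compare sequences already known to be close in value. Closeness is checked by recursive searches at a coarser accuracy, which need less memory.

Second, the search undoes an addition by *estimating the same reward again*. A residue modulo 5, stored on the way down, turns the new estimate into an exact copy of the old one. This is an elementary form of coding with side information [15].

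### 2.3 The planner

For a prefix $x$ of $y$ and an action $b$, define
$$F(x,y)=\sum_{t=|x|+1}^{|y|}\gamma^t\mu(y_{1:t}),\qquad W(x)=V(x)-F(\emptyset,x),$$
$$\Delta(xb)=V(x)-V(xb)=W(x)-F(x,xb)-W(xb)\ge0 .$$

Fix a target $\varepsilon\in[1/n,1]$ and let $J=\lceil\log_2(1/\varepsilon)\rceil$. Let $\Lambda$ be the power of two in $[c_0\log n,2c_0\log n)$, where $c_0$ is a sufficiently large constant. Set
$$g=\log_2\Lambda,\qquad q=8g,\qquad B=64\Lambda^22^q,\qquad \varepsilon_j=\frac{2^{-j}}{1-\gamma},\qquad u_j=\frac{\varepsilon_j}{2\Lambda}.$$
For $0\le j\le J$, let $h_j$ be the least multiple of $g$ with $\gamma^{h_j}\le2^{-j-1}$. For large $c_0$ we have $J<\Lambda$ and $h_J<\Lambda$. We write $\langle z\rangle_M$ for the representative of $z$ modulo $M$ in $(-M/2,M/2]$.

The simulator is called only by a routine $\mathrm{Mean}(x,y,j)$, given in Lemma 1. It returns an integer within $1$ of $F(x,y)/u_j$.

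> **Algorithm 1.** $\mathrm{Test}(xb,k)$
>
> 1. For each stage $i=0,\dots,k$ (there are none if $k<0$), compute
> $$e=\mathrm{Eval}(x,i)-\mathrm{Mean}(x,xb,i)-\mathrm{Eval}(xb,i)\bmod 64\Lambda,$$
> and reject at once if $|\langle e\rangle_{64\Lambda}|>5\Lambda$.
> 2. Accept.

> **Algorithm 2.** $\mathrm{Eval}(x,j)$
>
> 1. If $|x|\ge h_j$, return $0$. Such a run is called *trivial* and visits no node.
> 2. Set $z=0$, a register modulo $B$. Visit descendants of $x$ depth-first, starting with $x$. From a node $y$ with $|y|<h_j$, enter the child $yb$ if and only if $\mathrm{Test}(yb,j-q)$ accepts. Nodes of depth $h_j$ are *leaves*.
> 3. At each visited $y\ne x$ whose depth is a multiple of $g$, let $y^-$ be its prefix of length $\max(|x|,|y|-g)$, and do the following.
>    - *On entering $y$:* compute $m=\mathrm{Mean}(y^-,y,j)$, subtract $m$ from $z$, and push $m\bmod5$ on a stack.
>    - *Then, if $y$ is a leaf:* set $z=0$ if $y$ is the first leaf or if $\langle z\rangle_B<0$.
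>    - *On leaving $y$:* compute a fresh $m'=\mathrm{Mean}(y^-,y,j)$ and pop a residue. Add to $z$ the integer in $[m'-2,m'+2]$ with that residue.
> 4. Return $z\bmod 64\Lambda$.

> **Algorithm 3.** The planner
>
> 1. Start with an arbitrary recommendation.
> 2. For each phase $k=0,\dots,J$ and each $b\in A$, make $b$ the recommendation if $\mathrm{Test}(b,k)$ accepts.
> 3. After every simulator call, increment a timer with probability $2\Lambda/n$. Stop when the timer reaches $\Lambda$ or when phase $J$ ends.

## 3 Sample and memory complexity

**Theorem 1 (Upper bound).** *For all large $n$ and all $\varepsilon\in[1/n,1]$, Algorithm 3 uses at most*
$$D\log_2(1/\varepsilon)+O(\log n/\log\log n)$$
*bits. For all $C$ and $\kappa$, on every environment of $\mathcal E(C,\kappa)$, it satisfies*
$$\mathbb E\,r_n\le O(\varepsilon)+(C/n)^{1/p}(\log n)^{O(1)}.$$

With $\varepsilon=n^{-1/2}$, a single planner with $O(\log n)$ bits therefore has the rate of KL-OLOP for every $\kappa$. If $\gamma^H=\varepsilon$, then $d\log_2(1/\varepsilon)=H\log_2K$ is the size of one word of length $H$.

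**Theorem 2 (Lower bound for any budget).** *For all $n$ and $S$,*
$$R(n,S;\mathcal E(1,K))\ge\frac{\gamma^2}{480}\,S^{-1/\max(d,1)}.$$

**Theorem 3 (Memory–sample trade-off).** *Let $1<\kappa\le K$. There are $C_0,c>0$, depending on $K$, $\gamma$ and $\kappa$, such that for all $n,S\ge2$,*
$$R(n,S;\mathcal E(C_0,\kappa))\ge c\,\big(n\,S^{1-\sigma}\log^2(nS)\big)^{-1/d}.$$

These bounds match when $K\gamma^2\ge1$, that is, when $d\ge2$. This holds for every $K$ as soon as $\gamma\ge0.71$.

**Corollary 1 (Memory needed for the KL-OLOP rate).** *Let $\gamma^{-2}\le\kappa\le K$ and $C\ge C_0$. Regret $\tilde O(n^{-\log(1/\gamma)/\log\kappa})$ is attainable on $\mathcal E(C,\kappa)$ with*
$$\Big(\frac{\log K}{\log\kappa}+o(1)\Big)\log_2n\quad\text{bits}.$$
*With any smaller leading constant, the worst-case regret is larger by a power of $n$.*

*Proof.* Here $D=d$ and $p=\sigma d$, so Theorem 1 with $\varepsilon=n^{-1/p}$ gives the first claim. Suppose $S\le n^{1/\sigma-\eta}$ with $\eta>0$. If $\kappa=K$, Theorem 2 gives regret $\Omega(n^{-1/p+\eta/d})$. If $\kappa<K$, Theorem 3 gives regret at least $n^{-1/p+\eta(1-\sigma)/d-o(1)}$. ∎

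**Corollary 2 (Minimax regret).** *If $K\gamma^2\ge1$, then as $\min(n,S)\to\infty$,*
$$R(n,S;\mathcal E(1,K))=\min(n,S)^{-1/d+o(1)}.$$

*Proof.* The lower bound combines Theorem 2 with the known bound $\Omega(n^{-1/d})$ for unlimited memory [4], which Remark 1 below also recovers. For the upper bound, let $m=\min(n,S)$. Theorem 1, with budget $m$ and a suitable $\varepsilon=m^{-1/d+o(1)}$, gives a planner with at most $m$ states. Its proof shows that it stops within $m$ calls with probability $1-O(1/m)$, so its guarantee persists under the budget $n$. ∎

## 4 Proof of Theorem 1

For $h\le h_j$, the number $\zeta=2^j\gamma^h$ is at least $\gamma^g/2=\Lambda^{-O(1)}$. Hence, for $2\le\alpha\le D$,
$$\gamma^{-\alpha h}\,(1+4^j\gamma^{2h})=2^{\alpha j}(\zeta^{-\alpha}+\zeta^{2-\alpha})\le\Lambda^{O(1)}2^{\alpha j}.\tag{1}$$
We will use (1) with $\alpha=p$ to count calls and with $\alpha=D$ to count states.

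Order $N^2$ states are known to suffice for estimating a probability to accuracy $1/N$, for instance through a series of small tests [2, 9]. We need a version with a time bound.

**Lemma 1 (Estimation).** *Let $x$ be a prefix of $y$, with $1\le|y|-|x|\le g$ and $|y|<\Lambda$, and let $0\le j\le J$. There is a routine $\mathrm{Mean}(x,y,j)$ that needs $\Lambda^{O(1)}(1+4^j\gamma^{2|y|})$ states for each stored word $y$. With probability at least $1-n^{-2}$, it makes at most that many calls and returns an integer within $1$ of $F(x,y)/u_j$.*

*Proof.* Let $G=\sum_{t=|x|+1}^{|y|}\gamma^t$. To produce a sample, draw $t\in(|x|,|y|]$ with probability $\gamma^t/G$ and play $y_{1:t}$. Convert the last reward $Y$ into a bit $X$ of conditional mean $1/4+Y/2$. Then
$$\beta=\mathbb EX=\frac14+\frac{F(x,y)}{2G}\in\Big[\frac14,\frac34\Big].$$
Let $N$ be the least power of two with $N\ge\max(2,8G/u_j)$. Then $N\le\Lambda^{O(1)}(1+2^j\gamma^{|y|})$. An estimate of $\beta$ within $2/N$ gives $F(x,y)/u_j$ within $1/2$, and rounding gives the required integer.

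Bisect $[0,1]$ for $\log_2N$ rounds. In a round with midpoint $\xi$, run a walk from $0$ with increments $X-X'$, where $X'$ is an independent Bernoulli$(\xi)$ bit. Keep the upper half if the walk reaches $N\Lambda$ before $-N\Lambda$, and the lower half otherwise.

If $\beta\ge\xi+1/N$, the ratio of the up and down probabilities is $\frac{\beta(1-\xi)}{\xi(1-\beta)}\ge e^{4/N}$. By the gambler's ruin formula, the wrong half is kept with probability at most $e^{-4\Lambda}$. The case $\beta\le\xi-1/N$ is symmetric. In the remaining case both halves are within $1/N$ of $\beta$. Barring an error, $\beta$ thus stays within $1/N$ of the current interval, whose final length is $1/N$.

The walk moves with probability at least $1/4$ per sample. A $\pm1$ walk of any bias needs on average at most $a^2$ steps to reach distance $a$ from its start. So a round has expected remaining length at most $16N^2\Lambda^2$ from any position. By Markov's inequality applied repeatedly, it exceeds $32N^2\Lambda^3$ samples with probability at most $2^{-\Lambda}$.

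A union bound over the $O(\Lambda)$ rounds gives failure probability at most $n^{-2}$. Each sample costs at most $\Lambda$ calls. The routine stores a dyadic interval, the position of the walk and $O(1)$ integers below $\Lambda$, hence has $N^2\Lambda^{O(1)}$ states. ∎

In the next two lemmas we assume that all runs of Mean succeed.

**Lemma 2 (Correctness).**

1. *$\mathrm{Eval}(x,j)$ returns, modulo $64\Lambda$, an integer within $2\Lambda$ of $W(x)/u_j$.*
2. *$\mathrm{Test}(y,k)$ accepts if $\Delta(y)=0$. It reaches stage $i$ only if $\Delta(y)\le5\varepsilon_{i-1}$, and it accepts only if $\Delta(y)\le5\varepsilon_k$.*

*Proof.* Claim 2 holds for $k<0$, since $\Delta(y)\le\varepsilon_0$. We show that claim 1 for all $j\le k$ implies claim 2 for $k$, and that claim 2 for $j-q$ implies claim 1 for $j$. The lemma follows by induction.

*Test.* Suppose that stage $i$ is reached and that $\Delta(y)\le5\varepsilon_{i-1}=20\Lambda u_i$, as is the case for $i=0$. Then $e$ is congruent to an integer $Z$ with
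$$|Z-\Delta(y)/u_i|\le4\Lambda+1\le5\Lambda .$$
Since $|Z|\le25\Lambda$, we have $\langle e\rangle_{64\Lambda}=Z$. If $\Delta(y)=0$, the stage is passed. If the stage is passed, then $\Delta(y)\le10\Lambda u_i=5\varepsilon_i$.

*Eval.* At any node $y$ of depth at least $h_j$ we have $0\le W(y)\le\varepsilon_j/2=\Lambda u_j$. This settles trivial runs.

In a non-trivial run, the two estimates at a node satisfy $|m-m'|\le2$. The integer added on leaving is therefore exactly the integer $m$ subtracted on entering. Let $\mathrm{cur}$ be the sum of these integers along the current path. At a leaf $y$, it is within $\Lambda$ of $F(x,y)/u_j$.

Every node entered has $\Delta\le5\varepsilon_{j-q}$. Thus every visited leaf satisfies
$$0\le W(x)-F(x,y)=V(x)-V(y)+W(y)\le(10\Lambda^22^q+\Lambda)\,u_j .$$
The values of $\mathrm{cur}$ at two leaves consequently differ by at most $10\Lambda^22^q+3\Lambda<B/2$.

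Let $\mathrm{best}$ be the largest value of $\mathrm{cur}$ at a leaf so far. From the first leaf on, we have $z\equiv\mathrm{best}-\mathrm{cur}\pmod B$. Indeed, entering and leaving preserve this relation, and at a new leaf $\langle z\rangle_B<0$ holds exactly when $\mathrm{cur}$ exceeds the previous best. At the end $\mathrm{cur}=0$, and $64\Lambda$ divides $B$, so the output is congruent to $\mathrm{best}$.

An optimal continuation of $x$ passes every test, and its leaf has $F(x,y)\ge W(x)-\Lambda u_j$. All leaves have $F(x,y)\le W(x)$. Hence $|\mathrm{best}-W(x)/u_j|\le2\Lambda$. ∎

**Lemma 3 (Number of calls).** *On $\mathcal E(C,\kappa)$, phase $k$ makes at most $C\Lambda^{O(1)}2^{pk}$ calls.*

*Proof.* *Which nodes are visited.* Let $\mathcal G_j$ be the set of words of length at most $h_j$ whose non-empty prefixes all satisfy $\Delta\le5\varepsilon_{j-q}$. We claim that runs of $\mathrm{Eval}(\cdot,j)$ visit only nodes of $\mathcal G_j$, and argue by induction along the call stack.

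Such a run is started by stage $j$ of some $\mathrm{Test}(xb,\cdot)$, at $x$ or at $xb$. The word $x$ is empty or is visited by a run of larger index, and $\Delta(xb)\le5\varepsilon_{j-1}$ by Lemma 2. So the starting node of a non-trivial run lies in $\mathcal G_j$. The nodes it enters lie in $\mathcal G_j$ by Lemma 2 again.

If $y\in\mathcal G_j$ has length $h$, then $V-V(y)\le5\Lambda\varepsilon_{j-q}\le\Lambda^{O(1)}\gamma^h$. For some $\ell=O(\log\Lambda)$, its prefix of length $(h-\ell)^+$ therefore lies in $\mathcal I_{(h-\ell)^+}$. This gives
$$|\mathcal G_j\cap A^h|\le K^\ell C\kappa^h\le C\Lambda^{O(1)}\gamma^{-ph}.\tag{2}$$

*How often they are visited.* Within phase $k$, let $t_i$ be the maximum over $y$ of the number of runs of $\mathrm{Test}(y,\cdot)$ that reach stage $i$. Let $v_j$ be the maximum over $y$ of the number of runs of $\mathrm{Eval}(\cdot,j)$ that visit $y$.

A test of $y$ is started by Algorithm 3 or by a visit to the parent of $y$. A run that visits $y$ starts at one of at most $\Lambda$ prefixes of $y$, and is called by a test of that prefix or of one of its children. Hence
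$$t_i\le1+\sum_{j=i+q}^kv_j,\qquad v_j\le(K+1)\Lambda\,t_j .$$
Since $2^q\ge4(K+1)\Lambda$, downward induction gives $t_i\le2^{k-i+1}$. Thus $v_j\le\Lambda^{O(1)}2^{k-j}$.

*Total cost.* Charge to each visit of $y$ at index $j$ its own runs of Mean, and those made directly by its $K$ tests. There are at most $2+K\Lambda$ of them, each making at most $\Lambda^{O(1)}(1+4^j\gamma^{2|y|})$ calls. By (2) and (1), the total is at most
$$\sum_{j\le k}v_j\sum_{h\le h_j}C\Lambda^{O(1)}\gamma^{-ph}(1+4^j\gamma^{2h})\le C\Lambda^{O(1)}\sum_{j\le k}2^{k-j}2^{pj}\le C\Lambda^{O(1)}2^{pk}.$$
The runs of Mean made directly by the top-level tests add at most $\Lambda^{O(1)}4^k$ calls. ∎

**Lemma 4 (Number of states).** *Whether or not its estimates succeed, Algorithm 3 needs at most $\Lambda^{O(1)}6^{\Lambda/g}2^{DJ}$ states.*

*Proof.* All routines share one word, which they extend and then restore. When $\mathrm{Test}(xb,\cdot)$ calls $\mathrm{Eval}(x,\cdot)$, it saves the letter $b$.

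Consider a simulator call made while $\ell$ non-trivial runs of Eval are nested. If $\ell\ge1$, let $j$ be the index of the innermost run. Indices drop by at least $q$ at each nesting, so $j\le J-q(\ell-1)$. If $\ell=0$, put $j=J$. The state has four parts.

- *Top-level variables.* The phase, recommendation, timer and outermost test take $\Lambda^{O(1)}$ values.
- *Residues.* A nested run pushes residues only at depths beyond the current depth of its caller. There is thus at most one residue per positive multiple of $g$, which gives at most $6^{\Lambda/g}$ values.
- *Frames.* A run of Eval stores $z$, its index, its starting and current depths, and $O(1)$ flags. Its pending test stores a letter, a stage and a partial sum modulo $64\Lambda$. Together these take $O(2^q\Lambda^7)\le4^q$ values, since $2^q=\Lambda^8$. All frames take at most $4^{q\ell}\le4^q2^{D(J-j)}$ values, because $D\ge2$.
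- *The word and the active run of Mean.* The word has length $h\le h_j$, and Mean runs at an index at most $j$. As $K^h\le\gamma^{-Dh}$, Lemma 1 and (1) give at most $\Lambda^{O(1)}2^{Dj}$ values.

Multiplying these bounds and summing over $\ell$, $j$ and $h$ proves the lemma. ∎

Lemma 4 gives the memory bound, since $\Lambda/g=O(\log n/\log\log n)$.

For the regret, note that at most $n$ runs of Mean start within the budget. By Lemma 1, they all succeed with probability at least $1-1/n$. By Chernoff's bounds, the timer rings after call $n/4$ and no later than call $n$, except with probability $2e^{-\Lambda/6}\le1/n$.

On these events, Lemma 3 shows that every phase $k\le J$ with $C\Lambda^{c_1}2^{pk}\le n/4$ is completed, for some constant $c_1$. By Lemma 2, a completed phase $k$ accepts at least one action. Every action accepted in that phase or later has regret at most $5\varepsilon_k$. Taking the largest such $k$ gives the claimed bound, which is trivial if there is none. The failure events contribute $O(1/n)$. ∎

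## 5 Proof of Theorem 2

A randomised planner with few states can play every sequence, so counting the sequences it plays does not suffice. We show that it cannot *accumulate evidence* about most of them.

We use the Markov chain tree theorem [9]. It states that the invariant measure of an irreducible finite chain $Q$ is proportional to
$$s\mapsto\sum_T\prod_{(u,v)\in T}Q(u,v),$$
where $T$ ranges over the spanning trees directed towards $s$. Leighton and Rivest [9] used it for memory lower bounds, and O'Cinneide [14] for entrywise perturbation bounds. Here the perturbation depends on the planner's own behaviour, which calls for an additional continuity argument.

For $w\in A^h$ and $\theta\in[0,1/2]$, consider independent Bernoulli rewards with $\mu(w)=(1+\theta)/2$ and $\mu=1/2$ elsewhere. Every first action other than the first letter of $w$ has regret $\gamma^h\theta/2$.

Fix a planner with $S$ states. Remove the budget, and instead kill the run with probability $\lambda=1/(10n)$ after each call. Let $m_\theta(s)$ be the expected number of visits to $s$. For a working state $s$, let $m_\theta(s,w)$ be the expected number of calls made from $s$ after which the current rollout equals $w$.

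Because of the killing, these quantities are finite and continuous in $\theta$. The set of states with $m_\theta(s)>0$ does not depend on $\theta$ or $w$, and we discard all other states. Define
$$\pi_\theta(s,w)=\frac{m_\theta(s,w)}{m_\theta(s)},\qquad \chi(\theta)=\theta\sum_{s\text{ working}}\pi_\theta(s,w).$$

**Lemma 5 (Stability of visit counts).** *For every state $s$,*
$$e^{-3\chi(\theta)}\le m_\theta(s)/m_0(s)\le e^{3\chi(\theta)}.$$

*Proof.* For a working state $s$, write $\delta_s=\theta\,\pi_\theta(s,w)\le1/2$ and
$$Q_\theta(s,s')=(1-\lambda)\Big[\tfrac{1+\delta_s}2P(s'\mid s,1)+\tfrac{1-\delta_s}2P(s'\mid s,0)\Big].$$
The expected number of transitions from $s$ to $s'$ is $m_\theta(s)Q_\theta(s,s')$. This holds even though the planner's state alone need not be Markov.

Add a state $\dagger$. Let $Q_\theta$ move to $\dagger$ with probability $\lambda$ from working states and with probability $1$ from terminal states. From $\dagger$, let it move according to the initial distribution. Then $Q_\theta$ is an irreducible chain. Counting arrivals at each state shows that $m_\theta$, extended by $m_\theta(\dagger)=1$, is invariant for it.

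Each entry in the row of a working state $s$ lies between $1-\delta_s$ and $1+\delta_s$ times the corresponding entry of $Q_0$. The other rows are unchanged. A directed spanning tree uses at most one entry per row, and $m_\theta(s)$ is the ratio of the tree sums at $s$ and at $\dagger$. Hence $m_\theta(s)/m_0(s)$ and its inverse are at most
$$\prod_{s'}\frac{1+\delta_{s'}}{1-\delta_{s'}}\le\exp\Big(3\sum_{s'}\delta_{s'}\Big)=e^{3\chi(\theta)}.\qquad∎$$

**Lemma 6 (No self-reinforcement).** *If $\theta^*\le1/2$ and $\theta^*\sum_s\pi_0(s,w)\le1/40$, then $\chi(\theta^*)<1/20$.*

*Proof.* Let $\psi(s_0,s)$ be the probability that a rollout begun in the restart state $s_0$ plays $w$ and makes its $h$-th call from $s$. This event involves only rewards at depths less than $h$, so $\psi$ does not depend on $\theta$. Moreover,
$$m_\theta(s,w)=\sum_{s_0}m_\theta(s_0)\,\psi(s_0,s).$$
Applying Lemma 5 to the numerator and the denominator of $\pi_\theta$ gives $\pi_\theta(s,w)\le e^{6\chi(\theta)}\pi_0(s,w)$. Therefore
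$$\chi(\theta)\le e^{6\chi(\theta)}/40\qquad\text{for all }\theta\le\theta^* .$$
The value $\chi=1/20$ violates this inequality. Since $\chi$ is continuous and $\chi(0)=0$, it stays below $1/20$. ∎

We now choose the environment. At $\theta=0$, some action $b$ is recommended by the killed run with probability at most $1/2$. Since $\sum_{w\in A^h}\pi_0(s,w)\le1$ for each $s$, some $w\in bA^{h-1}$ has $\sum_s\pi_0(s,w)\le S/K^{h-1}$. Take this $w$ and
$$\theta^*=\min\big(1/2,\ K^{h-1}/(40S)\big).$$

For a terminal state $s$, $m_\theta(s)$ is the probability of ending at $s$. By Lemmas 5 and 6, the killed run at $\theta^*$ recommends $b$ with probability at most $e^{0.15}/2<3/5$. A run survives $n$ calls with probability $(1-\lambda)^n\ge9/10$. So the original planner stops on $b$ within its budget with probability at most $2/3$. Otherwise, its recommendation differs from $b$ with probability at least $1/2$. Thus
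$$\mathbb E\,r_n\ge\gamma^h\theta^*/12 .$$

For $d\le1$, take $h=1$, which gives $\gamma/(480S)$. For $d>1$, take the least $h$ with $K^{h-1}\ge20S$. Then $\theta^*=1/2$ and $\gamma^h\ge\gamma^2(20S)^{-1/d}$, which gives at least $\gamma^2S^{-1/d}/480$. ∎

## 6 Proof of Theorem 3

We hide a sparse random subtree in the look-ahead tree. A planner that cannot name its leaves must guess part of each sequence, and most guesses leave the subtree.

Let $\rho=\kappa/K=K^{\sigma-1}$ and fix $H\ge1$. Independently for each $b\in A$, build a tree $\mathcal T^b$ as follows. Draw $w^b$ uniformly in $A^H$. In the complete tree of depth $H$, keep the edges leading to $w^b$, and keep each other edge independently with probability $\rho$. Let $\mathcal T^b$ be the component of the root. This is the size-biased tree construction of [12].

Let $\nu^0$ be the environment with deterministic reward $1$ at the words $ba$ with $a\in\mathcal T^b$, and $0$ elsewhere. Draw $b^\star$ uniformly in $A$. The environment $\nu$ is $\nu^0$ with additional rewards $1$ along one fixed infinite continuation of $b^\star w^{b^\star}$. In $\nu$, every first action other than $b^\star$ has regret at least $\gamma^{H+2}$.

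**Lemma 7 (Branching factor).** *For some $C_0$ independent of $H$, we have $\mathbb P(\nu\in\mathcal E(C_0,\kappa))\ge7/8$.*

*Proof.* Let $Z_h$ count the rewarded words of length $h$, with $Z_0=1$. For $1\le h\le H$, the conditional mean of $Z_{h+1}$ given the previous levels is $\kappa Z_h+K(1-\rho)$. So $(\kappa^{-h}Z_{h+1})_{0\le h\le H}$ is a non-negative submartingale with mean at most $K\kappa/(\kappa-1)$. Also, $Z_h=1$ for $h>H+1$. By Doob's inequality, with probability at least $7/8$ we have $Z_h\le C_1\kappa^h$ for all $h$, where $C_1=8K\kappa/(\kappa-1)$.

If the first zero reward along $a\in A^h$ occurs at depth $t$, then $V-V(a)=\gamma^t/(1-\gamma)$. For $a\in\mathcal I_h$ this forces $t>h-\ell$, where $\ell=\lceil\log2/\log(1/\gamma)\rceil$. Hence $|\mathcal I_h|\le K^\ell Z_{(h-\ell)^+}$, and we may take $C_0=K^\ell C_1$. ∎

**Lemma 8 (Diffuse guesses miss the subtree).** *Let $\mathcal T$ be the component of the root when every edge is kept independently with probability $\rho$. Let $\phi:A^H\to[0,\tau]$ have total mass at most $1$. For every integer $k\ge1$,*
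$$\mathbb E\Big[\Big(\sum_{a\in\mathcal T\cap A^H}\phi(a)\Big)^k\Big]\le\big(k(H+1)\tau^{1-\sigma}\big)^k .$$

*Proof.* Write $a\wedge a'$ for the longest common prefix. For any $a'\in A^H$, the inequality $\min(1,x)\le x^{1-\sigma}$ gives
$$\sum_a\phi(a)\rho^{H-|a\wedge a'|}\le\sum_{t=0}^H\rho^t\min(1,\tau K^t)\le(H+1)\tau^{1-\sigma}.\tag{3}$$
Expand the moment as a sum over $(a_1,\dots,a_k)$. For $i\ge2$,
$$\mathbb P(a_i\in\mathcal T\mid a_1,\dots,a_{i-1}\in\mathcal T)=\max_{l<i}\rho^{H-|a_i\wedge a_l|}\le\sum_{l<i}\rho^{H-|a_i\wedge a_l|}.$$
Also, $\mathbb P(a_1\in\mathcal T)=\rho^H\le\rho^{H-|a_1\wedge a'|}$ for any $a'$. Summing over $a_k,\dots,a_1$ in this order and applying (3) each time proves the bound. ∎

**Lemma 9 (Hitting probability).** *Run a planner with $S$ states for $n$ calls in $\nu^0$, and let $k=\lceil\ln S\rceil$. For each $b\in A$, it plays $bw^b$ with probability at most*
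$$\frac1{16}+16\,e\,k(H+1)\frac{nS^{1-\sigma}}{K^H}.$$

*Proof.* Let $\mathcal V$ be the set of $a\in\mathcal T^b\cap A^H$ such that $ba$ is played. Let $\mathbb P_\rho$ be the law under which $\mathcal T^b$ is distributed as in Lemma 8, the other trees being unchanged. Then
$$\mathbb P(w^b=a,\ \mathcal T^b=T)=\kappa^{-H}\,\mathbf 1\{a\in T\}\,\mathbb P_\rho(\mathcal T^b=T).$$
The run depends on $w^b$ only through $\mathcal T^b$. Therefore
$$\mathbb P(w^b\in\mathcal V)=\kappa^{-H}\,\mathbb E_\rho|\mathcal V| .\tag{4}$$

For a restart state $s$ and $a\in A^H$, let $\phi_s(a)$ be the probability that a rollout begun at $s$ plays $ba$ when all its rewards are $1$. These numbers do not depend on the environment, and $\sum_a\phi_s(a)\le1$. If $a\in\mathcal T^b$, then $\phi_s(a)$ is also the probability that such a rollout plays $ba$ in $\nu^0$, ignoring the budget.

Set $\tau=16S/K^H$. Call $a$ *heavy* if $\phi_s(a)>\tau$ for some $s$, and *light* otherwise. There are at most $S/\tau$ heavy words. They contribute at most $\rho^HS/\tau=\kappa^H/16$ to $\mathbb E_\rho|\mathcal V|$.

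Let $M_s$ be the $\phi_s$-mass of the light words of $\mathcal T^b\cap A^H$. Given the trees and the past, each rollout reaches such a word with probability at most $\max_sM_s$. There are at most $n$ rollouts. By Lemma 8, the light words therefore contribute at most
$$n\,\mathbb E_\rho\max_sM_s\le n\Big(\sum_s\mathbb E_\rho M_s^k\Big)^{1/k}\le n\,e\,k(H+1)\tau^{1-\sigma}.$$
Substituting both contributions into (4), with $\kappa^H=K^{\sigma H}$, gives the claim. ∎

Choose the least $H$ with $K^H\ge256\,e\,k(H+1)\,nS^{1-\sigma}$. Then $K^H=O(nS^{1-\sigma}\log^2(nS))$, and the bound of Lemma 9 is at most $1/8$.

Couple the runs in $\nu$ and $\nu^0$ so that they agree until $b^\star w^{b^\star}$ is played. The action $b^\star$ is independent of the trees, of the words $w^b$, and of the run in $\nu^0$. So the run in $\nu$ recommends $b^\star$ with probability at most $1/K+1/8\le5/8$.

By Lemma 7, with probability at least $1/4$ the environment lies in $\mathcal E(C_0,\kappa)$ and the recommendation is wrong. Some environment of the class therefore has
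$$\mathbb E\,r_n\ge\frac{\gamma^{H+2}}4=\frac{\gamma^2}4\,(K^H)^{-1/d},$$
which proves the theorem. ∎

**Remark 1 (Unlimited memory).** Using only $|\mathcal V|\le n$ in (4), we may instead take the least $H$ with $\kappa^H\ge8n$. This gives the familiar bound $\Omega(n^{-1/(\sigma d)})$ for every $S$. Additional memory therefore cannot improve the regret exponent in Corollary 1.

## 7 Conclusion

The tree stored by KL-OLOP can be replaced by $O(\log n)$ bits at no cost in the regret exponent. When $\kappa\gamma^2\ge1$, the memory needed is, to first order, exactly that of one action sequence. Our planner is designed to establish this limit, and its logarithmic factors are too large for practical use.

Two questions remain open. When $\kappa\gamma^2<1$, our upper and lower bounds on the leading constant differ. When $\kappa<K$, we do not know the exact regret below the memory threshold of Corollary 1.
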